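# Solving the Split Common Fixed Point Problem for Strictly Pseudononspreading Mappings to Residual $\varepsilon$ with $O(1/\varepsilon)$ Applications of the Linear Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent split common fixed point problem in real Hilbert spaces for two possibly discontinuous strictly pseudononspreading mappings with arbitrary constants in $[0,1)$. Given these constants and a bound for the norm of the linear operator $A$, we construct a viscosity algorithm that converges strongly to the solution selected by a Lipschitzian, strongly monotone variational inequality. For suitable viscosity weights, both fixed point residuals are $O(1/n)$ after $2n$ applications of $A$ or $A^*$ and $O(n^2)$ evaluations of the mappings. The earlier iteration of Cao can be as slow as $n^{-1/2}$. In infinite dimensions, no deterministic method has a better worst-case order than $1/n$. For general quasi-nonexpansive mappings, by contrast, no deterministic method with a finite evaluation budget improves on $n^{-1/2}$.

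## 1. Introduction

All Hilbert spaces in this paper are real, $I$ is the identity, and $\operatorname{Fix}(T)$ is the fixed point set of $T$. Let $A:H_1\to H_2$ be a bounded linear operator with adjoint $A^*$, and fix $\ell>0$ with $\|A\|\le\ell$. One application of $A$ or $A^*$ to a vector is called a *product*.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex. Byrne's CQ algorithm [2] solves it by projecting onto these sets. When the sets are accessible only through mappings $U:H_1\to H_1$ and $V:H_2\to H_2$, one obtains the split common fixed point problem (SCFP), whose solution set is
$$\Gamma=\{x\in\operatorname{Fix}(U): Ax\in\operatorname{Fix}(V)\}.\tag{1}$$

Censor and Segal [3] treated (1) in 2009 for directed operators, as follows.

**Algorithm 1.** Initialization: choose $x_0\in H_1$.

Iterative step: put $x_{n+1}=Tx_n$, where $T=U(I+\gamma A^*(V-I)A)$.

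In 2010, Moudafi [4] proved weak convergence of a relaxed version for demicontractive mappings. In 2013, Cao [5] proposed a viscosity version for $\varrho_1$- and $\varrho_2$-strictly pseudononspreading mappings.

**Algorithm 2.** Initialization: choose $x_0\in H_1$.

Iterative step: with $T$ as above, put
$$x_{n+1}=\alpha_n\sigma f(x_n)+(I-\mu\alpha_nB)\big((1-\omega_n)x_n+\omega_nTx_n\big).$$

Here $f$ is a contraction, $B$ and $F=\mu B-\sigma f$ are Lipschitzian and strongly monotone, $0<\gamma<\|A\|^{-2}$, and $\varrho_i<\omega_n<1/2$. The main theorem of [5] asserts strong convergence, without a rate, to the solution of
$$x^*\in\Gamma,\qquad\langle Fx^*,x-x^*\rangle\ge0\quad(x\in\Gamma).\tag{2}$$
Its parameter range needs a correction (Remark 11).

Later work removed the need to know $\|A\|$ [6, 7], solved (2) by outer approximations [8], and enlarged the admissible relaxations for demicontractions [9]. These methods use products at every step. The Fejér-type inequalities behind them control a sum of squared residuals, which leads to the order $n^{-1/2}$ after $n$ products. The order $1/n$ is available when exact projections onto $C$ and $Q$ are given, because accelerated gradient methods [10] then apply to $\operatorname{dist}(Ax,Q)^2$. For general $U$ and $V$, that gradient cannot be evaluated.

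Products are often the expensive part of a split problem, so we separate them from the evaluations of $U$ and $V$. On $H=H_1\times H_2$ define
$$\begin{aligned}
S(x,y)&=\Big(x-\tfrac{1-\varrho_1}{2}(x-Ux),\ \ y-\tfrac{1-\varrho_2}{2}\big(y-\ell^{-1}V(\ell y)\big)\Big),\\
E(x,y)&=\tfrac12(\ell^{-1}Ax-y).
\end{aligned}\tag{3}$$
Thus $E^*w=\frac12(\ell^{-1}A^*w,-w)$. Put $Jx=(x,\ell^{-1}Ax)$ and $h=\lceil\max_i(1-\varrho_i)^{-1}\rceil$.

**Algorithm 3.** Initialization: choose $x_0\in H_1$, and put $z_0=c_0=Jx_0$ and $w_0=0\in H_2$. The first component of $c_k$ is denoted by $u_k$.

Iterative step: for $k\ge1$, put $m_k=hk$, $z_{k,0}=z_{k-1}$, and
$$\begin{aligned}
a_k&=c_{k-1}-E^*(w_{k-1}+Ec_{k-1})-\alpha_k(Fu_{k-1},0),\\
z_{k,i}&=\frac{a_k+m_kSz_{k,i-1}}{m_k+1}\qquad(1\le i\le m_k),\\
z_k&=z_{k,m_k},\qquad c_k=\frac1{m_k}\sum_{i=1}^{m_k}z_{k,i},\\
v_k&=w_{k-1}+Ec_k,\qquad w_k=(1-\alpha_k)v_k,\\
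x_k&=x_{k-1}+\frac{6k}{(k+1)(2k+1)}(u_k-x_{k-1}).
\end{aligned}\tag{4}$$

The inner loop uses no products, and only a fixed number of vectors is stored. Since $Ec_k$ is reused and $w_0+Ec_0=0$, computing $x_n$ takes at most $2n$ products, $n$ evaluations of $F$, and $hn(n+1)/2$ evaluations of each of $U$ and $V$.

We measure infeasibility by the residual
$$r(x)=\Big((1-\varrho_1)^2\|x-Ux\|^2+(1-\varrho_2)^2\ell^{-2}\|Ax-VAx\|^2\Big)^{1/2}.\tag{5}$$
Suppose that $\Gamma\ne\emptyset$, scale $F$ as in Section 3, and take, for example, $\alpha_k=1/(k+3)$. Theorem 10 shows that, for all $\varrho_1,\varrho_2\in[0,1)$, the sequence $\{x_n\}$ converges strongly to the solution of (2) and $r(x_n)=O(1/n)$. Residual $\varepsilon$ therefore costs $O(\varepsilon^{-1})$ products instead of $O(\varepsilon^{-2})$, while the number of evaluations remains $O(\varepsilon^{-2})$ for fixed $\varrho_i$. To our knowledge, this is new even for nonexpansive $U$ and $V$.

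Two lower bounds for deterministic methods in infinite dimensions complete the result. Theorem 13 shows that our bound in terms of products is optimal up to an absolute factor when $F=I-x_0$. Theorem 17 shows that the acceleration is impossible for quasi-nonexpansive mappings. It therefore cannot be obtained by the usual reduction of strictly pseudononspreading mappings to demicontractions. We make no optimality claim about the number of evaluations of $U$ and $V$.

The closest earlier idea is the communication sliding method of Lan, Lee, and Zhou [11] for convex minimization. It places a warm-started, averaged inner loop inside a primal-dual iteration of Chambolle–Pock type [12], and Algorithm 3 borrows this structure. See also [13] for sliding in monotone variational inequalities. Our inner step is Halpern's [14], and the term containing $F$ comes from [15, 16]. In the present problem there is no objective function, and $I-U$ and $I-V$ are not assumed monotone or continuous. Moreover, each residual has to be small, and the iterates have to converge in norm.

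## 2. Preliminaries

We recall the relevant classes of mappings and derive the inequality for $S$ on which the analysis rests.

**Definition 4.** A mapping $T$ of a Hilbert space into itself is

1. *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y$, and *nonexpansive* if this holds with $L=1$;
2. *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;
3. *quasi-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}(T)$.

We call $I-T$ *demiclosed at the origin* if $y_j\rightharpoonup y$ and $y_j-Ty_j\to0$ imply $Ty=y$.

**Definition 5** (see [17]). For $\varrho\in[0,1)$, the mapping $T$ is *$\varrho$-strictly pseudononspreading* if, for all $x,y$,
$$\|Tx-Ty\|^2\le\|x-y\|^2+\varrho\|(x-Tx)-(y-Ty)\|^2+2\langle x-Tx,y-Ty\rangle.$$

With $b=x-Tx$ and $b'=y-Ty$, this is equivalent to
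$$2\langle x-y,b-b'\rangle\ge(1-\varrho)\|b-b'\|^2-2\langle b,b'\rangle.\tag{6}$$

Write $G=I-S$. From (3) and (5),
$$\|E\|^2\le\tfrac12,\quad\|J\|^2\le2,\quad\ker E=J(H_1),\quad r(x)=2\|GJx\|,\tag{7}$$
and $\operatorname{Fix}(S)\cap\ker E=J(\Gamma)$. If $c\in H$ has first component $u$, then
$$\|c-Ju\|=2\|Ec\|.\tag{8}$$

**Lemma 6.** *Let $U$ and $V$ be $\varrho_1$- and $\varrho_2$-strictly pseudononspreading, with $\Gamma\ne\emptyset$. There is a linear operator $\Lambda$ on $H$ with $\|\Lambda\|\le4h$ such that, for all $z,p\in H$,*
$$\|z-p\|^2-\|Sz-p\|^2\ge\|Gz\|^2+2\|Gp\|^2+2\langle Gp,z-p-\Lambda Gz\rangle.\tag{9}$$
*In particular, $S$ is quasi-nonexpansive, $G$ is demiclosed at the origin, and $\Gamma$ is closed and convex.*

*Proof.* The mapping $y\mapsto\ell^{-1}V(\ell y)$ satisfies (6) with $\varrho=\varrho_2$. In the $i$th component, multiplying (6) by $(1-\varrho_i)/2$ gives
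$$2\langle z-p,Gz-Gp\rangle\ge2\|Gz-Gp\|^2-\frac4{1-\varrho_i}\langle Gz,Gp\rangle.$$
Let $\Lambda$ multiply the $i$th component by $2+2/(1-\varrho_i)$. The left side of (9) equals $2\langle z-p,Gz\rangle-\|Gz\|^2$, so adding the two component inequalities proves (9).

Taking $p\in\operatorname{Fix}(S)$ shows that $S$ is quasi-nonexpansive. If $z_j\rightharpoonup p$ and $Gz_j\to0$, then (9) gives $0\ge2\|Gp\|^2$ in the limit. Finally,
$$\operatorname{Fix}(S)=\bigcap_{z\in H}\{p:\|Sz-p\|\le\|z-p\|\}$$
is closed and convex, and hence so is $\Gamma=J^{-1}(\operatorname{Fix}(S))$. $\square$

The closedness, convexity and demiclosedness properties of this class are known from [17].

**Lemma 7.** *If $\Gamma$ is nonempty, closed and convex, and $F$ is $\eta$-strongly monotone and $L$-Lipschitzian, then (2) has exactly one solution.*

*Proof.* The solutions are the fixed points of $P_\Gamma(I-\eta L^{-2}F)$, where $P_\Gamma$ is the metric projection. This mapping is a contraction with constant $(1-\eta^2/L^2)^{1/2}$. $\square$

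## 3. Main Results

In Lemmas 8 and 9, the mappings $U,V$ are as in Lemma 6, $\alpha_k\in(0,1/4]$, and $F:H_1\to H_1$ is $\eta$-strongly monotone and $L$-Lipschitzian, with
$$L^2\le\eta,\qquad\text{so that}\qquad\eta\le L\le1.\tag{10}$$
Condition (10) is only a normalization. Multiplying $F$ by $\eta/L^2$ achieves it and does not change (2). In particular, every operator $\mu B-\sigma f$ allowed in [5] is covered.

Let $x^*$ solve (2), and put
$$z^*=Jx^*,\qquad R=\|x_0-x^*\|+\eta^{-1}\|Fx^*\|.$$
The letter $K$ denotes positive absolute constants, which may change from line to line. For the sequences in (4), define
$$\begin{aligned}
\Phi_k(p)&=\|z_k-p\|^2+\|c_k-p\|^2+\|w_k\|^2,\\
\Psi_k(p)&=\sum_{i=0}^{m_k-1}\big(\|z_{k,i}-p\|^2-\|Sz_{k,i}-p\|^2\big),\\
\nu_k&=\frac1{m_k}\sum_{i=1}^{m_k}\|z_{k,i}-c_k\|^2,\qquad\Delta_k=c_k-c_{k-1}.
\end{aligned}$$

We first prove an energy inequality and deduce that the iterates are bounded. It is important that the point $x$ below need not lie in $\Gamma$.

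**Lemma 8.** *For every $x\in H_1$ and $k\ge1$, with $p=Jx$,*
$$\begin{aligned}
\Phi_{k-1}(p)-\Phi_k(p)\ge{}&\Psi_k(p)+2\nu_k+\tfrac12\|\Delta_k\|^2+\|Ec_{k-1}\|^2\\
&+\alpha_k\|v_k\|^2+2\alpha_k\langle Fu_{k-1},u_k-x\rangle.
\end{aligned}\tag{11}$$

*Proof.* The inner step says that $Sz_{k,i-1}=z_{k,i}+(z_{k,i}-a_k)/m_k$. Hence
$$\|Sz_{k,i-1}-p\|^2\ge\|z_{k,i}-p\|^2+\frac2{m_k}\langle z_{k,i}-a_k,z_{k,i}-p\rangle.$$
Summing over $1\le i\le m_k$ gives
$$\|z_{k-1}-p\|^2-\|z_k-p\|^2\ge\Psi_k(p)+2\nu_k+2\langle c_k-a_k,c_k-p\rangle.\tag{12}$$
Now $c_k-a_k=\Delta_k+E^*(w_{k-1}+Ec_{k-1})+\alpha_k(Fu_{k-1},0)$ and $Ep=0$. The first two summands contribute
$$\begin{aligned}
2\langle\Delta_k,c_k-p\rangle&=\|c_k-p\|^2-\|c_{k-1}-p\|^2+\|\Delta_k\|^2,\\
2\langle w_{k-1}+Ec_{k-1},Ec_k\rangle&=\|v_k\|^2-\|w_{k-1}\|^2+\|Ec_{k-1}\|^2-\|E\Delta_k\|^2.
\end{aligned}$$
Insert these identities into (12), and use $\|E\Delta_k\|^2\le\frac12\|\Delta_k\|^2$ and $\|v_k\|^2\ge\|w_k\|^2+\alpha_k\|v_k\|^2$. $\square$

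**Lemma 9.** *Put $\varphi_k=\Phi_k(z^*)$ and*
$$q_k=\sum_{i=0}^{m_k-1}\|Gz_{k,i}\|^2+\nu_k+\|\Delta_k\|^2+\|Ec_{k-1}\|^2.$$
*There is an absolute constant $\theta>0$ such that*
$$(1+\theta\eta\alpha_k)\varphi_k+\tfrac18q_k\le\varphi_{k-1}-2\alpha_k\langle Fx^*,u_k-x^*\rangle+\eta\alpha_k^3R^2.\tag{13}$$
*Moreover, $\varphi_k\le KR^2$ for all $k\ge0$.*

*Proof.* Fix $k\ge1$ and write $e=u_k-x^*$. By strong monotonicity and (10),
$$\begin{aligned}
2\langle Fu_{k-1},e\rangle&\ge2\eta\|e\|^2-2L\|\Delta_k\|\|e\|+2\langle Fx^*,e\rangle\\
&\ge\eta\|e\|^2-\|\Delta_k\|^2+2\langle Fx^*,e\rangle.
\end{aligned}$$
Also $\Psi_k(z^*)\ge\sum_{i<m_k}\|Gz_{k,i}\|^2$ by (9). Since $\alpha_k\le1/4$ and $\eta\le1$, inequality (11) yields
$$\begin{aligned}
\varphi_{k-1}-\varphi_k-2\alpha_k\langle Fx^*,e\rangle
&\ge\tfrac14q_k+\alpha_k\|v_k\|^2+\eta\alpha_k\|e\|^2\\
&\ge\tfrac18q_k+\tfrac12\eta\alpha_k\big(q_k+\|v_k\|^2+\|e\|^2\big).
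\end{aligned}\tag{14}$$

We next bound $\varphi_k$ in terms of the last bracket. From (7), (8) and the definition of $q_k$,
$$\begin{aligned}
\|Ec_k\|&\le2\sqrt{q_k},&\|c_k-z^*\|&\le\sqrt2\|e\|+4\sqrt{q_k},\\
\|w_{k-1}\|&\le\|v_k\|+2\sqrt{q_k},\qquad&\|c_{k-1}-z^*\|&\le\sqrt2\|e\|+5\sqrt{q_k}.
\end{aligned}$$
Because $Ez^*=0$ and $\|Fu_{k-1}\|\le R+\|c_{k-1}-z^*\|$, the definition of $a_k$ gives
$$\|a_k-z^*\|\le2\|c_{k-1}-z^*\|+\|w_{k-1}\|+\alpha_kR.\tag{15}$$
Quasi-nonexpansiveness of $S$ gives
$$\|z_{k,i}-z^*\|\le\max\{\|a_k-z^*\|,\|z_{k,i-1}-z^*\|\}.$$
Iterate this from an index $i\in\{1,\dots,m_k\}$ that minimizes $\|z_{k,i}-z^*\|$, and bound the minimum of the squares by their mean. This yields
$$\|z_k-z^*\|^2\le\|a_k-z^*\|^2+\nu_k+\|c_k-z^*\|^2.$$
Together with $\|w_k\|\le\|v_k\|$, these estimates show that
$$\varphi_k\le K_0\big(q_k+\|v_k\|^2+\|e\|^2+\alpha_k^2R^2\big)$$
for an absolute constant $K_0$. Substitution into (14) proves (13) with $\theta=1/(2K_0)$.

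Suppose that $\varphi_k>\varphi_{k-1}$. Since $\|Fx^*\|\le\eta R$ and $\|e\|\le\sqrt{\varphi_k}$, inequality (13) gives $\theta\varphi_k\le2R\sqrt{\varphi_k}+R^2$, and hence $\varphi_k\le KR^2$. As $\varphi_0\le4R^2$, the last assertion follows by induction. $\square$

We can now prove the convergence theorem.

**Theorem 10.** *Let $A:H_1\to H_2$ be linear with $\|A\|\le\ell$. Let $U$ and $V$ be $\varrho_1$- and $\varrho_2$-strictly pseudononspreading, where $\varrho_1,\varrho_2\in[0,1)$, and suppose that $\Gamma\neq\emptyset$. Let $F$ be $\eta$-strongly monotone and $L$-Lipschitzian, normalized by (10). Generate $\{x_n\}$ by Algorithm 3 with $\alpha_k\in(0,1/4]$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.*

*(i) The sequence $\{x_n\}$ converges strongly to the solution $x^*$ of (2).*

*(ii) If also $\alpha_k\le1/k$ for all $k$, then, with an absolute constant $K_1$,*
$$r(x_n)\le\frac{K_1}{n}\Big(\|x_0-x^*\|+\frac{\|Fx^*\|}{\eta}\Big)\qquad(n\ge1).\tag{16}$$
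*In addition, $n\,r(x_n)\to0$ for each fixed problem.*

*Proof.* The last line of (4) means that
$$x_n=\frac1{W_n}\sum_{k=1}^nk^2u_k,\qquad W_n=\sum_{k=1}^nk^2\ge\frac{n^3}3.\tag{17}$$

*Part 1: strong convergence.* Write (13) as $(1+\theta\eta\alpha_k)\varphi_k\le\varphi_{k-1}+\alpha_k\beta_k$, where
$$\beta_k=-2\langle Fx^*,u_k-x^*\rangle+\eta\alpha_k^2R^2-\frac{q_k}{8\alpha_k}.$$
We claim that $\limsup_k\beta_k\le0$. Otherwise $\beta_k$ is bounded below by a positive number along a subsequence. Since $\{u_k\}$ is bounded, $q_k=O(\alpha_k)\to0$ along this subsequence. Passing to a further subsequence, assume that $c_k\rightharpoonup p$. Then $Ep=0$, because $\|Ec_k\|\le2\sqrt{q_k}$.

For $k\ge2$ we have $m_k\ge2$, so there is an index $i_k\in\{1,\dots,m_k-1\}$ with $\|z_{k,i_k}-c_k\|^2\le2\nu_k$. Along the subsequence, $z_{k,i_k}\rightharpoonup p$ and $\|Gz_{k,i_k}\|^2\le q_k\to0$. Lemma 6 gives $Sp=p$, so $p=Jx$ for some $x\in\Gamma$. By (2),
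$$\langle Fx^*,u_k-x^*\rangle\to\langle Fx^*,x-x^*\rangle\ge0.$$
This contradicts the choice of the subsequence and proves the claim.

Given $\varepsilon>0$, we therefore have $\beta_k\le\theta\eta\varepsilon$ for all large $k$, and then
$$\varphi_k-\varepsilon\le\frac{\varphi_{k-1}-\varepsilon}{1+\theta\eta\alpha_k}.$$
Since $\prod_k(1+\theta\eta\alpha_k)=\infty$, it follows that $\limsup_k\varphi_k\le\varepsilon$. Hence $\varphi_k\to0$. In particular $u_k\to x^*$, and (17) gives $x_n\to x^*$.

*Part 2: the residual.* As in proofs of nonlinear mean ergodic theorems (compare [17]), we test our inequalities at the mean itself. Fix $n$ and put $p=Jx_n$. Define
$$d_k=\sqrt{\varphi_{k-1}}+\sqrt{\varphi_k}+\alpha_kR,\qquad s_n=\Big(\frac1n\sum_{k=1}^nd_k^2\Big)^{1/2}.$$
By Lemma 9 and Part 1, both $d_n$ and $s_n$ are at most $KR$ and tend to zero. Also $\sum_{k\le n}d_k\le ns_n$, so (17) gives $\|x_n-x^*\|\le3s_n$. Consequently,
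$$\Phi_{k-1}(p)\le K(d_k^2+s_n^2),\qquad\|u_k-x_n\|\le d_k+3s_n,\qquad\|Fu_{k-1}\|\le KR.$$
Multiply (11) by $k$, sum, and discard nonnegative terms. As $k\alpha_k\le1$, we obtain
$$\sum_{k=1}^nk\Psi_k(p)\le\sum_{k=1}^n\Phi_{k-1}(p)+2\sum_{k=1}^n\|Fu_{k-1}\|\|u_k-x_n\|\le KnRs_n.\tag{18}$$

To bound the same sum from below, note that the inner recursion gives
$$\sum_{i=0}^{m_k-1}z_{k,i}=m_kc_k+z_{k-1}-z_k,\qquad\sum_{i=0}^{m_k-1}Sz_{k,i}=(m_k+1)c_k-a_k.$$
Summing (9) over $z=z_{k,0},\dots,z_{k,m_k-1}$ therefore yields
$$\Psi_k(p)\ge2m_k\big(\|Gp\|^2+\langle Gp,c_k-p+\xi_k\rangle\big),\tag{19}$$
where
$$\xi_k=\frac{z_{k-1}-z_k-\Lambda(z_{k-1}-z_k+a_k-c_k)}{m_k}.$$
By (15), $\|\Lambda\|\le4h$ and $m_k=hk$, we have $\|\xi_k\|\le Kd_k/k$. Thus
$$\Big\|\sum_{k=1}^nk^2\xi_k\Big\|\le Kn^2s_n.\tag{20}$$

Next, $Ec_k=w_k-w_{k-1}+\alpha_kv_k$. Summation by parts gives
$$\sum_{k=1}^nk^2Ec_k=n^2w_n-\sum_{k=1}^n(2k-1)w_{k-1}+\sum_{k=1}^nk^2\alpha_kv_k.$$
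Here $\|w_{k-1}\|\le d_k$ and $\|v_k\|\le\frac43\|w_k\|\le\frac43d_k$. The vector $\sum_{k\le n}k^2c_k$ has first component $W_nx_n$, so (8) implies
$$\Big\|\sum_{k=1}^nk^2(c_k-p)\Big\|=2\Big\|\sum_{k=1}^nk^2Ec_k\Big\|\le Kn^2(d_n+s_n).\tag{21}$$

Combining (18)–(21), we find
$$2hW_n\|Gp\|^2\le KnRs_n+Khn^2(d_n+s_n)\|Gp\|.$$
Since $h\ge1$ and $W_n\ge n^3/3$, the number $t=n\|Gp\|$ satisfies $t^2\le KRs_n+K(d_n+s_n)t$. By (7),
$$n\,r(x_n)=2t\le K\big(\sqrt{Rs_n}+d_n+s_n\big).$$
The right side is at most an absolute multiple of $R$ and tends to zero. $\square$

**Remark 11.** The following two examples concern Algorithm 2 with $B=I$, $\mu=1$ and $f=0$.

(i) *Its residual can be of order $n^{-1/2}$.* In $\mathbb R^2$ take $A=\operatorname{diag}(s,1)$ with $s=(2n)^{-1/2}$, $U=I$, $V\equiv(s,0)$ and $x_0=0$. Both mappings satisfy (6) for every $\varrho\in[0,1)$, and $\Gamma=\{(1,0)\}$. The first coordinates obey
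$$t_{k+1}=(1-\alpha_k)\big(t_k+\omega_k\gamma s^2(1-t_k)\big).$$
Hence $0\le t_k\le ks^2\le1/2$ and $\|Ax_k-VAx_k\|\ge(8n)^{-1/2}$ for all $k\le n$.

(ii) *It can diverge under the hypotheses printed in [5].* On $\mathbb R$ take $A=I$, $Ux=x-3\max\{x,0\}$ and $Vx=x-3\min\{x,0\}$. These continuous mappings satisfy (6) with $\varrho=1/3$, and $\Gamma=\{0\}$. For $\gamma=2/3$, $\omega_n=2/5$ and $x_0<0$, one gets $x_{n+1}=\frac75(1-\alpha_n)x_n\to-\infty$.

Estimate (16) concerns the residual. Under an error bound, restarting turns it into a linear rate in norm, although the limit is then no longer selected by (2).

**Corollary 12.** *Let $A,U,V$ be as in Theorem 10, and suppose that $\operatorname{dist}(x,\Gamma)\le\kappa\,r(x)$ for all $x\in H_1$, with a known $\kappa\ge1$. Given $y_j$, let $y_{j+1}$ be the output of $\lceil4K_1\kappa\rceil$ steps of Algorithm 3 with $x_0=y_j$, $F=I-y_j$ and $\alpha_k=1/(k+3)$. Then there is $y\in\Gamma$ with*
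$$\|y_j-y\|\le K2^{-j}\operatorname{dist}(y_0,\Gamma).$$
*Each restart uses $O(\kappa)$ products and $O(h\kappa^2)$ evaluations of $U$ and $V$.*

*Proof.* In the run starting at $y_j$ we have $\eta=L=1$, $x^*=P_\Gamma y_j$ and $R=2\operatorname{dist}(y_j,\Gamma)$. By (16), $\operatorname{dist}(y_{j+1},\Gamma)\le\frac12\operatorname{dist}(y_j,\Gamma)$. Lemma 9 and (17) give $\|y_{j+1}-y_j\|\le K\operatorname{dist}(y_j,\Gamma)$. Summing the geometric series proves the assertion. $\square$

We turn to optimality. Let $H_1$ and $H_2$ be infinite-dimensional, and let $x_0=0$ and $U=I$. We take $\ell=1$; the general case follows on replacing $A$ by $\ell A$ and $V$ by $\ell V(\cdot/\ell)$.

A *deterministic method with $n$ products* requests at most $n$ products and at most $N$ values of $V$, and then returns a point $\hat x\in H_1$. The budget $N$ is any finite number fixed in advance. Each request, and the output, may depend arbitrarily on the previous answers. By adding idle requests, we may assume that exactly $n$ products are used.

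The next proof combines the classical resisting construction for linear equations, due to Nemirovsky [18], with a mapping $V$ that captures the dependence on $\varrho_2$.

**Theorem 13.** *Let $D>0$ and $\varrho_2\in[0,1)$. For every deterministic method with $n$ products, there are $A$ with $\|A\|\le1$ and a $\varrho_2$-strictly pseudononspreading $V$ such that $\Gamma\neq\emptyset$, $\operatorname{dist}(0,\Gamma)\le D$ and*
$$r(\hat x)\ge\frac{D}{\sqrt2\,(n+1)}.$$
*This holds even if $V$ is disclosed to the method in advance.*

*Proof.* Write $H_2=Y\times\mathbb R$ and identify $Y$ with $Y\times\{0\}$. Put $m=n+1$, fix a unit vector $e_1\in Y$, and define
$$b=\frac{D}{2\sqrt m}e_1,\qquad Q=\{(y,s):\|y-b\|\le s\},\qquad V=I-\frac2{1-\varrho_2}(I-P_Q).$$
The mapping $M=I-P_Q$ satisfies $\langle y-y',My-My'\rangle\ge\|My-My'\|^2$. Its values lie in the cone $\{(y,s):\|y\|\le-s\}$, any two elements of which have a nonnegative inner product. Hence $V$ satisfies (6). For $y\in Y$ we have $\operatorname{dist}(y,Q)=\|y-b\|/\sqrt2$, so
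$$(1-\varrho_2)\|y-Vy\|=\sqrt2\,\|y-b\|.\tag{22}$$

We shall choose orthonormal systems $p_1,\dots,p_m\in H_1$ and $e_1,\dots,e_m\in Y$. With $e_{m+1}=0$, the operator will be
$$Ax=\frac12\sum_{i=1}^m\langle x,p_i\rangle(e_i-e_{i+1}),\tag{23}$$
and thus $\|A\|\le1$.

When the $j$th product is requested, choose $p_j$ and $e_{j+1}$ orthogonal to all vectors of their respective spaces that have already been chosen or submitted for a product. Answer using the first $j$ terms of (23). After the output, choose $p_m$ in the same way and also orthogonal to $\hat x$. The terms with $i>j$ contribute nothing to the $j$th product, so all answers agree with the final $A$.

The point $Dm^{-1/2}\sum_ip_i$ has norm $D$ and is mapped to $b$, so it lies in $\Gamma$. Since $\hat x\perp p_m$, we have $\langle A\hat x,\sum_ie_i\rangle=0$. Therefore
$$\|A\hat x-b\|\ge m^{-1/2}\Big\langle b,\sum_ie_i\Big\rangle=\frac D{2m},$$
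and (22) completes the proof. $\square$

For $F=I-x_0$, estimate (16) reads $r(x_n)\le2K_1\operatorname{dist}(x_0,\Gamma)/n$. It matches Theorem 13 up to an absolute factor, uniformly in $\varrho_1$ and $\varrho_2$.

## 4. Application to Other Nonlinear Operators

We now examine which parts of Theorem 10 extend to neighbouring classes.

**Definition 14.** Let $\varrho\in[0,1)$. A mapping $T$ is

1. *of type $(\varrho,\chi)$*, where $\chi\in[0,1]$, if for all $x,y$
$$\|Tx-Ty\|^2\le\|x-y\|^2+\varrho\|(x-Tx)-(y-Ty)\|^2+2\chi\langle x-Tx,y-Ty\rangle;$$
2. *$\varrho$-demicontractive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\|Tx-p\|^2\le\|x-p\|^2+\varrho\|x-Tx\|^2$ for all $x$ and all $p\in\operatorname{Fix}(T)$.

Nonexpansive mappings, nonspreading mappings and strict pseudocontractions are the mappings of types $(0,0)$, $(0,1)$ and $(\varrho,0)$, respectively. The $0$-demicontractive mappings are the quasi-nonexpansive ones.

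**Corollary 15.** *Theorem 10 and Corollary 12 remain valid, with the same constants, if $U$ and $V$ are of types $(\varrho_1,\chi_1)$ and $(\varrho_2,\chi_2)$. In particular, each mapping may be nonexpansive, nonspreading or strictly pseudocontractive.*

*Proof.* In Lemma 6, let $\Lambda$ multiply the $i$th component by $2+2\chi_i/(1-\varrho_i)$. Then (9) and $\|\Lambda\|\le4h$ still hold. The later proofs use the hypotheses on $U$ and $V$ only through that lemma. $\square$

**Corollary 16.** *Theorem 10(i) remains valid if $U$ and $V$ are $\varrho_1$- and $\varrho_2$-demicontractive and $I-U$ and $I-V$ are demiclosed at the origin.*

*Proof.* Demicontractivity is (6) with $y$ a fixed point. It gives (9) for $p\in\operatorname{Fix}(S)$, and hence $\Gamma$ is closed and convex. The mapping $G$ is demiclosed at the origin by assumption. Lemmas 8 and 9 and Part 1 of the proof of Theorem 10 need no other property of $U$ and $V$. $\square$

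Part (ii) cannot be extended in this way, whatever deterministic algorithm is used. We keep the setting of Theorem 13.

**Theorem 17.** *Let $D>0$. For every deterministic method with $n$ products and any finite budget $N$, there are $A$ with $\|A\|=1$ and a quasi-nonexpansive $V$, with $I-V$ demiclosed at the origin, such that $\Gamma\ne\emptyset$, $\operatorname{dist}(0,\Gamma)\le D$ and*
$$\|A\hat x-VA\hat x\|\ge\frac D{2\sqrt{n+1}}.$$

*Proof.* Put $\varepsilon=D/(2\sqrt{n+1})$, and fix unit vectors $p_0\in H_1$ and $g_0\in H_2$. Divide the run into stages $1,\dots,n+1$. Stage $j\le n$ ends when the $j$th product is requested, and stage $n+1$ ends with the output.

Call a unit vector *fresh* if it is orthogonal to all vectors of its space that have so far been chosen by us, or submitted or returned by the method. At the beginning of stage $j$, choose a fresh $e_j\in H_2$. At its end, choose fresh $p_j\in H_1$ and $e_j'\in H_2$, and put
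$$g_j=\frac{e_j+e_j'}{\sqrt2},\qquad A_j=\sum_{i=0}^j\langle\,\cdot\,,p_i\rangle g_i.$$
The same formula defines $A_0$. Answer the $j$th product with $A_j$ or $A_j^*$. By freshness, all these answers agree with $A=A_{n+1}$, and $\|A\|=1$.

To answer requests for $V$, maintain a nondegenerate closed interval $Z$, initially $[0,D/2]$. A repeated request receives its earlier answer. A new point $y$ submitted in stage $j$ is treated as follows.

*Case 1: $y\in A_{j-1}(H_1)$.* Answer $Vy=y+\varepsilon e_j$. Since $y\perp e_j$, this is the projection of $y$ onto the half-space $\{y':\langle y',e_j\rangle\ge\varepsilon\}$.

*Case 2: $y\notin A_{j-1}(H_1)$.* Shrink $Z$ to a nondegenerate closed subinterval that does not contain $\langle y,g_0\rangle$. Let $Vy$ be the projection of $y$ onto the slab $\{y':\langle y',g_0\rangle\in Z\}$.

After the run, choose $\tau$ in the final interval and put
$$\bar x=\tau p_0+\sqrt2\,\varepsilon\sum_{j=1}^{n+1}p_j,\qquad\bar y=A\bar x=\tau g_0+\varepsilon\sum_{j=1}^{n+1}(e_j+e_j').$$
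Set $Vy=\bar y$ at every point where $V$ was not requested.

Each half-space and slab used above contains $\bar y$ and excludes the point being projected onto it. Thus $V$ was never requested at $\bar y$, we have $\operatorname{Fix}(V)=\{\bar y\}$, and $V$ is quasi-nonexpansive. If $y_k-Vy_k\to0$, then $y_k$ eventually avoids the finitely many requested points, so $y_k\to\bar y$. Hence $I-V$ is demiclosed at the origin. Also $\bar x\in\Gamma$ and $\|\bar x\|^2\le D^2/4+D^2/2<D^2$.

A point treated under Case 2 in stage $j$ is orthogonal to $e_i'$ for all $i\ge j$. If it belonged to $A(H_1)$, it would therefore belong to $A_{j-1}(H_1)$, which is false. So $A\hat x$ was either treated under Case 1 or never submitted to $V$. In the first event its residual is $\varepsilon$. In the second, $\hat x\perp p_{n+1}$ gives
$$\|A\hat x-VA\hat x\|=\|A(\hat x-\bar x)\|\ge|\langle\hat x-\bar x,p_{n+1}\rangle|=\sqrt2\,\varepsilon.\qquad\square$$

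**Remark 18.** The order in Theorem 17 is attained by a standard iteration. Let $U$ and $V$ be quasi-nonexpansive with $\Gamma\ne\emptyset$, take $\varrho_1=\varrho_2=0$ in (5), and put
$$y_{k+1}=y_k-\tfrac14\big[(y_k-Uy_k)+\ell^{-2}A^*(Ay_k-VAy_k)\big].$$
Expanding the square gives $\|y_{k+1}-p\|^2\le\|y_k-p\|^2-\frac18r(y_k)^2$ for $p\in\Gamma$. Hence $\min_{k<n}r(y_k)\le\sqrt{8/n}\,\operatorname{dist}(y_0,\Gamma)$. For deterministic methods with $n$ products in infinite dimensions, the best worst-case residual thus has order $n^{-1/2}$ for quasi-nonexpansive mappings and order $n^{-1}$ for strictly pseudononspreading mappings.
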